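\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{enumerate,amssymb,amsmath,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Low-Memory Resilient Consensus Without Robustness in $(3F+1)$-Connected Networks with Dwell Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local filtering rules reach consensus despite $F$ malicious nodes only if the network is \emph{robust}, a property that high connectivity does not imply. We show that nodes with little memory can do without robustness. We consider synchronous, undirected, time-varying networks whose nodes have unforgeable identifiers in a known range $\{1,\dots,N\}$. At most $F$ nodes are malicious, meaning that they behave arbitrarily but send the same message to all neighbors. We give a deterministic protocol that achieves resilient consensus, in time polynomial in both $N$ and $F$, whenever the network is always $(3F+1)$-connected and has dwell time at least $\tau_F=O(F^6)$. Messages have $O(F\log N)$ bits. Besides a clock and its own value, a node stores $O(F\log N)$ bits and $O(F)$ rounded values, and it knows nothing of the topology. We also prove that, for fixed connectivity and dwell time, every deterministic algorithm must send $\Omega(\log N)$ bits in addition to the value, identifiers included. Thus, for fixed $F$, replacing robustness by connectivity in these networks costs $\Theta(\log N)$ bits per message.
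\end{abstract}

\section{\uppercase{Introduction}}
Teams of robots, sensors and embedded controllers must often agree on a quantity without a coordinator. The agents have little memory, their links change as they move, and some of them may have been taken over by an attacker. A useful consensus algorithm has to cope with all three difficulties together.

One line of work on this problem asks only that the network be well connected \cite{Dolev,SH,PBB}. For adversaries that are restricted to local broadcast, Khan, Naqvi and Vaidya \cite{KNV} showed that exact consensus on a fixed, known graph is possible if and only if the connectivity is at least $\lfloor 3F/2\rfloor+1$ and the minimum degree is at least $2F$. Maurer, Tixeuil and D\'efago \cite{MTD} characterized reliable communication in time-varying networks, and Bonomi, Farina and Tixeuil \cite{BFT} recently showed that networks that are always $(2F+1)$-connected satisfy their condition. These methods use a model of the whole network, or they record the routes along which messages arrive, and there can be exponentially many routes. One can save memory by trying each of the $\binom NF$ possible adversary sets in turn, but then the running time is exponential in $F$.

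A second line of work uses local filters. In the Adversarial Robust Consensus Protocol (ARC-P), a node discards the $F$ most extreme values on either side of its own and averages the rest. LeBlanc, Zhang, Sundaram and Koutsoukos \cite{LZSK}, building on \cite{ZS}, proved that on a fixed network ARC-P withstands $F$ malicious nodes exactly when the network is $(F+1,F+1)$-robust. They also showed that this condition remains sufficient under switching. Robustness is much stronger than connectivity. Two cliques of size $n/2$ joined by a perfect matching form an $(n/2)$-connected graph on which ARC-P fails for every $F\geq1$. Filters that use several hops relax the condition \cite{YI}, but they again keep track of paths.

The stated aim of \cite{LZSK} is an algorithm of low complexity that uses local information in a large, changing network, and its authors argue that robustness takes the place of connectivity for such algorithms. This leaves a basic question. Is robustness forced by the limited resources of the nodes, or only by the form of the filter?

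In this paper we show that limited memory does not force it. We work with the $F$-total malicious model of \cite{LZSK} on undirected networks, with a common clock and unforgeable identifiers in $\{1,\dots,N\}$. Theorem~\ref{T:Main} gives a protocol for every network that is always $(3F+1)$-connected and whose switching instants are at least $\tau_F$ steps apart. Its time is polynomial in $N$ and $F$, and its messages and auxiliary state have $O(F\log N)$ bits, apart from the clock and $O(F)$ rounded values. The dwell time $\tau_F=O(F^6)$ does not depend on $N$, so the network may be rewired many times before a message can cross it. We know of no earlier algorithm without cryptography that combines such memory and time under a connectivity assumption alone. Theorem~\ref{T:Lower} shows that, for deterministic algorithms with fixed connectivity and dwell time, messages of $\Omega(\log N)$ bits are unavoidable.

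The protocol relies on a feature of the malicious model. If every node must broadcast how it divides a fixed budget of tokens among its neighbors, then each neighbor can check the total. A malicious node can therefore create tokens only at a bounded rate, whatever its degree. A node that collects tokens faster than $F$ adversaries could create them knows that a genuine source exists, and it needs no record of their routes.

Several ingredients are borrowed. Moving tokens downhill, with a quadratic potential for the analysis, comes from back-pressure routing and the Slide protocol \cite{TE,AL,Slide}. Amir, Bunn and Ostrovsky \cite{ABO} secured Slide against corrupt nodes using digital signatures. Limiting an attacker by the capacity of a cut is used in Sybil defenses \cite{SumUp}, and limiting its injection rate by broadcast is used in network coding \cite{WSK}. Our nodes divide their budgets by regret matching \cite{HMC}. The lower bound is a symmetry argument in the tradition of \cite{Angluin,Homonyms}. The main new step is to obtain almost the full flow allowed by the vertex connectivity, in a number of steps independent of $N$, while the adversaries take part in dividing the budgets.

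Section~\ref{S:Model} states the problem and Section~\ref{S:Alg} describes the protocol. Section~\ref{S:Top} turns connectivity into a bound on the flow. The main results are proved in Section~\ref{S:Res}, and Section~\ref{S:Disc} discusses their limits.

\section{\uppercase{Problem Formulation}}
\label{S:Model}
The network at step $t\in\mathbb{Z}_{\geq0}$ is a simple undirected graph $\mathcal{G}[t]=\{\mathcal{V},\mathcal{E}[t]\}$, where $\mathcal{V}\subseteq\{1,\dots,N\}$. The nodes are divided into \emph{normal} nodes $\mathcal{N}$ and \emph{adversary} nodes $\mathcal{A}$. A graph is \emph{$\kappa$-connected} if it has more than $\kappa$ nodes and stays connected after the removal of any set of fewer than $\kappa$ nodes. The network has \emph{dwell time} $\tau$ if any two distinct steps $t$ with $\mathcal{G}[t]\neq\mathcal{G}[t-1]$ are at least $\tau$ apart.

\subsection{Update Model}
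Each normal node $i$ holds a value $x_i[t]\in\mathbb{R}$. At step $t$ it may broadcast a message. It then reads the messages of its neighbors in $\mathcal{G}[t]$, one at a time, and updates its state. Every message carries the identifier of its sender, which cannot be forged. A node knows its identifier, the step $t$, and the bounds $N$ and $F$. It does not know $\mathcal{V}$, $|\mathcal{V}|$ or the edges. We assume that $F\geq1$ and $N>3F+1$.

\subsection{Threat Model}
\begin{definition}[\cite{LZSK}]
An adversary node is \textbf{malicious} if, at each step, it sends the same arbitrary message (or none) to all of its current neighbors. In the \textbf{$F$-total malicious model}, all adversaries are malicious and $|\mathcal{A}|\leq F$.
\end{definition}

The adversaries may collude and may know the state of every node. Our guarantees hold for every admissible sequence of graphs, so the adversaries may choose that sequence too.

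\subsection{Resilient Asymptotic Consensus}
Write $m[t]$ and $M[t]$ for the smallest and largest normal values, and let $\Psi[t]=M[t]-m[t]$.

\begin{definition}[\cite{LZSK}]
An algorithm achieves \textbf{resilient asymptotic consensus} if, for all initial values and all behavior of the adversaries, the normal values stay in $[m[0],M[0]]$ (\emph{safety}) and converge to a common limit (\emph{agreement}).
\end{definition}

\section{\uppercase{Consensus Algorithm}}
\label{S:Alg}
The Flow-Tested Consensus Protocol (FTC-P) is built from a \emph{flow test}, by which one node finds out whether another node is active. We use the following constants, which have not been optimized:
\begin{equation}
\label{E:Const}
\begin{gathered}
k=3F+1,\qquad c=24k^3,\qquad R=48^2k^5,\qquad C=Rc,\\
H=16N,\qquad T=64N^2,\qquad \tau_F=8k(R+3).
\end{gathered}
\end{equation}

\subsection{Description of the Flow Test}
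A test has a \emph{source} $s$ and a \emph{sink} $v$. These are two distinct identifiers determined by the clock. A normal source is either \emph{active} or \emph{inactive}. An inactive source is silent throughout the test. An active source and the sink broadcast a fixed symbol at every step. All other normal nodes are \emph{relays}.

The test lasts $T$ \emph{rounds} of $R+3$ steps each. Relay $i$ keeps a token count $q_i$, which is zero when the test begins. At the start of a round it computes its \emph{height} $h_i=\lfloor q_i/C\rfloor$, which stays fixed for that round. Any node that hears $s$ assigns it height $H$, and any node that hears $v$ assigns it height $0$. A round proceeds as follows.

\begin{enumerate}
\item Each relay announces its height.
\item Each relay $u$ announces its height again, together with its \emph{out-list}. This list consists of the $k$ lowest neighbors among those that gave a height below $h_u$ in step 1. The source is deemed to list every node.
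\item Each relay $w$ announces its \emph{in-list}. This list consists of the $k$ highest neighbors among those that, in step 2, listed $w$ and gave a height above $h_w$. The sink is deemed to list every node.
\item In each of the remaining $R$ steps, each relay broadcasts an \emph{out-table} and an \emph{in-table}. A table assigns nonnegative integers, with sum at most $c$, to at most $k$ identifiers. The number of tokens that move from $u$ to $w$ is the smaller of two entries: the entry for $w$ in the out-table of $u$, and the entry for $u$ in the in-table of $w$. The out-entries of $s$ and the in-entries of $v$ count as infinite. A missing entry, or any entry of a node that is not heard in this step, counts as zero. Relays update their counts accordingly.
\end{enumerate}

In steps 2 and 3, ties are broken by identifier, and all candidates are listed if there are fewer than $k$. An ill-formed message is treated as silence. This includes a height outside $\{0,\dots,H\}$, a list with more than $k$ names, and a table with a repeated name or a sum above $c$. Because the graph is undirected, two normal nodes always agree on the number of tokens that moved between them.

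The sink adds all tokens that it receives to a counter $D$. It \textbf{accepts} if it hears $s$ directly at some step, or if
\begin{equation}
\label{E:Accept}
D>FCT
\end{equation}
at the end of the test.

\subsection{Choice of the Tables}
The \emph{outgoing links} of a relay lead to the nodes on its out-list that listed it in step 3. Its \emph{incoming links} come from the nodes on its in-list. Thus every link has a relay at one end at least. The \emph{gap} $g_e\geq1$ of a link $e=(u\to w)$ is the height given by $u$ in step 2 minus the height given by $w$ in step 1.

Each relay has two \emph{ports}, one for its outgoing links and one for its incoming links. Each port $P$ produces the corresponding table. Let $\gamma_P$ be the largest gap of a link at $P$. The port keeps an integer score $r_e$ for each of its links, which is zero at the start of the round. Write $r_e^+=\max\{r_e,0\}$ and $S=\sum_e r_e^+$. The entry for link $e$ is
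\begin{equation}
\label{E:Table}
y_e=\lfloor c\,r_e^+/S\rfloor,
\end{equation}
and all entries are zero if $S=0$.

After a step, each link is \emph{charged} to the end whose entry was smaller, and to the sending end in case of a tie. Port $P$ sets $a_e=g_e$ if $e$ was charged to it, and $a_e=0$ otherwise. It then adds
\begin{equation}
\label{E:Score}
\Delta_e=c\,a_e-\sum_{e'}a_{e'}y_{e'}-k\gamma_P
\end{equation}
to $r_e$. In this way a port shifts its budget toward steep links on which it has been the bottleneck.

For a given round, with $t$ ranging over its $R$ transfer steps, define
\[
p_P=\max_e\frac1R\sum_t a_e[t],\qquad U_P=\sum_t\sum_e a_e[t]\,y_e[t].
\]
For a port without links, put $p_P=U_P=\gamma_P=0$. The next lemma is the regret bound of \cite{HMC}, adapted to integer entries.

\begin{lemma}
\label{L:Regret}
Whatever the other nodes do, every port satisfies
\[
U_P\geq C\Big(p_P-\frac{\gamma_P}{12k^2}\Big).
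\]
\end{lemma}
\begin{IEEEproof}
If $S>0$, then $c\,r_e^+/S\leq y_e+1$ by (\ref{E:Table}). The port has at most $k$ links, so
\[
\sum_e r_e^+\Delta_e\leq S\Big(\sum_e a_e-k\gamma_P\Big)\leq0.
\]
The left side is zero if $S=0$. Moreover, $|\Delta_e|\leq(c+k)\gamma_P\leq2c\gamma_P$, and $((r_e+\Delta_e)^+)^2\leq(r_e^++\Delta_e)^2$. Hence $\sum_e(r_e^+)^2$ grows by at most $4kc^2\gamma_P^2$ in a step, and every final score is at most $2c\gamma_P\sqrt{kR}$. Summing (\ref{E:Score}) over the round for a link that attains $p_P$ gives
\[
Cp_P-U_P-Rk\gamma_P\leq2c\gamma_P\sqrt{kR}.
\]
The claim follows because $k/c+2\sqrt{k/R}=1/(12k^2)$.
\end{IEEEproof}

\subsection{Description of FTC-P}
The protocol runs in stages $j=1,2,\dots$, and values change only at the end of a stage. Let $\delta=2^{-j}$.

\begin{enumerate}
\item Each normal node $s$ with $|x_s|<2^j$ writes $z_s=\delta\lfloor x_s/\delta\rfloor$ as a word of $2j+1$ bits. A normal node with $|x_s|\geq2^j$ is inactive whenever it is the source in this stage.
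\item Flow tests are run one after another, in lexicographic order, for every sink $v\leq N$, every source $s\leq N$ with $s\neq v$, every bit position, and every $\beta\in\{0,1\}$. The source is active if its bit in that position is $\beta$. Node $v$ \emph{receives a number from $s$} if it accepts exactly one of the two tests for every position. It keeps only the $F+1$ largest and the $F+1$ smallest numbers received.
\item If $v$ has received at most $F$ numbers, it keeps its value. Otherwise, let $\overline z$ be the $(F+1)$th largest and $\underline z$ the $(F+1)$th smallest. Node $v$ applies the update
\begin{equation}
\label{E:Update}
x_v\leftarrow\tfrac12\big(\min\{x_v,\underline z+\delta\}+\max\{x_v,\overline z\}\big).
\end{equation}
\end{enumerate}

The rule (\ref{E:Update}) is a rounded version of the classical trimmed midpoint rule for complete networks; see \cite{DLPSW}.

\section{\uppercase{Connected Network Topologies}}
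\label{S:Top}
Call a round \emph{steady} if the graph is the same $k$-connected graph in all of its steps. Throughout this section we fix a steady round in which $s$ is normal and active, $v$ is normal, and $s$ and $v$ are not adjacent. Any two relays then agree on whether there is a link between them, and on its gap.

A link is \emph{normal} if both of its ends are normal. A \emph{level} is a noninteger $\lambda\in(0,H)$. A link \emph{crosses} $\lambda$ if $\lambda$ lies between the two heights that define its gap. We first show that the short lists retain the connectivity across every level.

\begin{lemma}
\label{L:Cover}
If a set $\mathcal{K}$ of relays contains an end of every normal link that crosses the level $\lambda$, then $|\mathcal{K}|\geq2F+1$.
\end{lemma}
\begin{IEEEproof}
Suppose that $|\mathcal{K}|\leq2F$, and let $\mathcal{Z}=\mathcal{K}\cup\mathcal{A}$. Then $|\mathcal{Z}|<k$, so some path from $s$ to $v$ avoids $\mathcal{Z}$. This path has an edge $uw$ with $h_u>\lambda>h_w$.

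Either $u$ lists $w$, or its out-list contains $k$ nodes that gave heights at most $h_w$. In both cases $u$ lists a neighbor $w'\notin\mathcal{Z}$ with $h_{w'}<\lambda$. In the same way, either $w'$ lists $u$, or its in-list contains $k$ nodes that listed $w'$ and gave heights at least $h_u$. So $w'$ lists a neighbor $u'\notin\mathcal{Z}$ that listed $w'$ and has $h_{u'}>\lambda$.

Since $s$ and $v$ are not adjacent, at least one of $u'$ and $w'$ is a relay. Therefore $u'\to w'$ is a normal link that crosses $\lambda$ and avoids $\mathcal{K}$, a contradiction.
\end{IEEEproof}

Let $f_e$ be the number of tokens that move over link $e$ during the round, and let $W=\sum_e g_ef_e$. The sum includes links with a malicious end.

\begin{lemma}
\label{L:Flow}
$W\geq(2F+\tfrac34)\,CH$.
\end{lemma}
\begin{IEEEproof}
In each step a link is charged to at most one port, and the entry of that port is the number of tokens that move. Hence
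\begin{equation}
\label{E:WU}
W\geq\sum_P U_P.
\end{equation}
To apply Lemma~\ref{L:Regret}, we bound $\Pi=\sum_P p_P$ from below and $\sum_P\gamma_P$ from above.

Write $p_i^{\mathrm{out}}$ and $p_i^{\mathrm{in}}$ for the values of $p_P$ at the two ports of relay $i$, and put $p_s^{\mathrm{out}}=p_v^{\mathrm{in}}=0$. The entries of $s$ and $v$ are infinite, so a normal link $e=(u\to w)$ is charged to a relay in every step. Averaging over the steps gives
\begin{equation}
\label{E:Dual}
p_u^{\mathrm{out}}+p_w^{\mathrm{in}}\geq g_e=h_u-h_w.
\end{equation}
Let $\mathcal{K}_\lambda$ be the set of relays $i$ with $h_i-p_i^{\mathrm{out}}\leq\lambda\leq h_i+p_i^{\mathrm{in}}$. If the normal link $u\to w$ crosses $\lambda$, then (\ref{E:Dual}) implies that $p_u^{\mathrm{out}}\geq h_u-\lambda>0$ or $p_w^{\mathrm{in}}\geq\lambda-h_w>0$. Thus one of its ends is a relay in $\mathcal{K}_\lambda$. By Lemma~\ref{L:Cover},
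\begin{equation}
\label{E:Pi}
\Pi\geq\int_0^H|\mathcal{K}_\lambda|\,d\lambda\geq(2F+1)H.
\end{equation}

Next, the levels crossed by some link of a port $P$ fill an interval of length $\gamma_P$. So $\sum_P\gamma_P$ is the integral over $\lambda$ of the number of ports that have a link crossing $\lambda$. Every such link has an end in $\mathcal{K}_\lambda\cup\mathcal{A}$. The crossing links of a relay are all outgoing or all incoming, so they involve at most $k+1$ ports. A malicious node has at most $2k$ links, because all of its neighbors hear the same two lists. Using (\ref{E:Pi}), we obtain
\[
\sum_P\gamma_P\leq(k+1)\Pi+2kFH\leq3k\Pi.
\]
Lemma~\ref{L:Regret}, (\ref{E:WU}) and (\ref{E:Pi}) now give
\[
W\geq C\Pi\Big(1-\frac1{4k}\Big)\geq(2F+1)\Big(1-\frac1{4k}\Big)CH\geq\Big(2F+\frac34\Big)CH.
\]
\end{IEEEproof}

\section{\uppercase{Resilient Consensus Results}}
\label{S:Res}
We begin with the properties of the flow test that need no assumption on the topology.

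\begin{lemma}
\label{L:Sound}
Consider a flow test under the $F$-total malicious model, on any sequence of undirected graphs. Every relay satisfies $0\leq q_i<(H+1)C$ throughout. If the sink is normal, and the source is either normal and inactive or absent from $\mathcal{V}$, then the sink does not accept.
\end{lemma}
\begin{IEEEproof}
In a round, a relay sends at most $C$ tokens and receives at most $C$ tokens. It sends only if $h_i\geq1$, and it receives only if $h_i\leq H-1$. This proves the bounds on $q_i$.

Under the second hypothesis nobody hears $s$. Transfers between normal nodes preserve $D+\sum_i q_i$, so this sum grows only through transfers from malicious nodes. In a given step, all neighbors of a malicious node hear the same out-table, and they ignore it if its sum exceeds $c$. The sum $D+\sum_i q_i$ therefore grows by at most $Fc$ in each of the $RT$ transfer steps. Since the counts are nonnegative, $D\leq FCT$.
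\end{IEEEproof}

\subsection{Sufficiency of Connectivity}
\begin{theorem}
\label{T:Test}
Consider a flow test under the $F$-total malicious model, with a normal source and a normal sink. Suppose that the undirected network is $(3F+1)$-connected at every step of the test and has dwell time $\tau_F$. Then the sink accepts if and only if the source is active.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{L:Sound}, we may assume that $s$ is active. We may also assume that $s$ and $v$ are never adjacent, since otherwise $v$ accepts.

Fix a round. Let $\xi_i$ be the net change of $q_i$ in this round, and let $d$ be the number of tokens that $v$ receives. Define
\[
\Gamma=Hd+\sum_{i\text{ relay}}(H-h_i)\,\xi_i.
\]
We account for $\Gamma$ one token at a time. A token moved over a normal link $u\to w$ contributes $h_u-h_w$, which is the gap. This includes the cases $u=s$ and $w=v$, because $h_s=H$ and $h_v=0$. A token moved from a malicious node to a relay $w$ contributes $H-h_w$, which is at least the gap. A token moved from a malicious node to $v$ contributes $H$. A token moved from a relay $u$ to a malicious node contributes $h_u-H$, which is at least the gap minus $H$.

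The in-tables of the malicious nodes limit the tokens of the last kind to $FC$ per round. All gaps are positive, so $\Gamma\geq-FCH$ in every round. In a steady round, Lemma~\ref{L:Flow} gives
\[
\Gamma\geq W-FCH\geq(F+\tfrac34)\,CH.
\]
By the dwell time assumption, at most $T/(8k)+1\leq T/(4k)$ rounds are not steady. Since $2F+\frac34\leq k$, summing over the rounds yields
\begin{equation}
\label{E:Gamma}
\sum\Gamma\geq(F+\tfrac12)\,CHT.
\end{equation}

Now consider the potential
\[
\Phi=\frac1{2C}\sum_{i\text{ relay}}(HC-q_i)^2.
\]
Let $q_i$ denote the count at the start of a round. We have $|\xi_i|\leq C$ and $0\leq q_i/C-h_i<1$. The change of $\Phi$ in the round is therefore
\begin{align*}
\Delta\Phi&=-\sum_i\Big(H-\frac{q_i}C\Big)\xi_i+\sum_i\frac{\xi_i^2}{2C}\\
&\leq-\sum_i(H-h_i)\xi_i+2NC=Hd-\Gamma+2NC.
\end{align*}
The potential is nonnegative and is initially at most $NH^2C/2$. Summing over the rounds and using (\ref{E:Gamma}) and (\ref{E:Const}), we find
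\[
\frac D{CT}\geq F+\frac12-\frac{NH}{2T}-\frac{2N}H=F+\frac14.
\]
Thus (\ref{E:Accept}) holds.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}
\label{T:Main}
Consider an undirected time-varying network with identifiers in $\{1,\dots,N\}$, in which the normal nodes run FTC-P under the $F$-total malicious model.
\begin{enumerate}[(i)]
\item Messages have $O(F\log N)$ bits. Besides the clock and its own value, a node in stage $j$ stores $O(F\log N)$ bits and $O(F)$ numbers of $O(j)$ bits each.
\item Safety holds for every sequence of graphs.
\item Resilient asymptotic consensus is achieved if, from some step $t_0$ onward, $\mathcal{G}[t]$ is $(3F+1)$-connected and the network has dwell time $\tau_F$.
\item If the hypothesis of (iii) holds with $t_0=0$, and the initial normal values lie in $[-\bar x,\bar x]$ with $\bar x\geq1$, then for $0<\varepsilon\leq\frac12$ we have $\Psi[t]\leq\varepsilon$ after $O\big(N^4F^5\log^2(\bar x/\varepsilon)\big)$ steps.
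\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) In a test, a relay holds its count, its height, and $O(k)$ identifiers, gaps, scores and entries. The sink holds $D$. All of these are integers bounded by a polynomial in $N$, since $k<N$. Each list can be built in one pass over the incoming messages; this is the reason for repeating the height in step 2. Between tests, a node holds its own word, the word being received, and $2F+2$ received numbers.

(ii) Let $m$ and $M$ be the extreme normal values at the start of a stage. By Lemma~\ref{L:Sound}, a normal node $v$ receives no number from an absent identifier, and any number that it receives from a normal node $s$ equals $z_s$. Among any $F+1$ received numbers, at least one comes from a normal node. Since $z_s\leq x_s<z_s+\delta$, it follows that $\overline z\leq M$ and $\underline z+\delta\geq m$. Both terms in (\ref{E:Update}) thus lie in $[m,M]$. Hence $m[t]$ is nondecreasing and $M[t]$ is nonincreasing.

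(iii) Let $j_0$ be the first stage that begins at or after $t_0$ and for which $2^{j_0}$ exceeds the absolute value of every initial normal value. By Theorem~\ref{T:Test}, in each stage $j\geq j_0$ every normal node receives $z_s$ from every other normal node $s$.

There are at least $2F+2$ normal nodes, because $|\mathcal{V}|\geq3F+2$. Let $\mu$ be a median of their values, so that at least $F+1$ of them are at least $\mu$ and at least $F+1$ are at most $\mu$. If $x_v<\mu$, then $v$ receives $F+1$ numbers that are at least $\mu-\delta$. Therefore $\max\{x_v,\overline z\}\geq\mu-\delta$ for every normal $v$. Symmetrically, $\min\{x_v,\underline z+\delta\}\leq\mu+\delta$. All new values consequently lie in
\[
\Big[\frac{m+\mu-\delta}2,\ \frac{M+\mu+\delta}2\Big].
\]
If $\Psi_j$ is the range at the start of stage $j$, then $\Psi_{j+1}\leq\Psi_j/2+2^{-j}$. By induction,
\begin{equation}
\label{E:Rate}
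\Psi_j\leq2^{-j}\big(2^{j_0}\Psi_{j_0}+2j\big),\qquad j\geq j_0.
\end{equation}
The monotone sequences $m[t]$ and $M[t]$ therefore have the same limit.

(iv) Here $2^{j_0}\leq2\bar x$ and $\Psi_{j_0}\leq2\bar x$, so $O(\log(\bar x/\varepsilon))$ stages suffice by (\ref{E:Rate}). Stage $j$ consists of $O(jN^2)$ tests, each of which takes $T(R+3)=O(N^2F^5)$ steps.
\end{IEEEproof}

Knowledge of $N$ is not essential for (ii) and (iii). The nodes may use $j$ in place of $N$ in stage $j$, with nodes of larger identifier acting only as relays. Lemma~\ref{L:Sound} is unaffected, and Theorem~\ref{T:Test} applies once $j\geq N$. The term $\log N$ in (i) then becomes $\log(N+j)$.

Theorem~\ref{T:Test} also allows other algorithms for complete networks to be run, one bit at a time. For example, the phase king protocol \cite{BGP} reaches exact binary agreement among $n>3F$ nodes in $O(F)$ rounds. It uses messages of constant size and only needs to count them. If $\mathcal{V}=\{1,\dots,n\}$ is known and the network satisfies the hypotheses of Theorem~\ref{T:Test} from the start, we obtain exact agreement in polynomial time with $O(F\log n)$ bits per node.

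\subsection{Necessity of Logarithmic Messages}
ARC-P with equal weights needs to send only the value. We now ask how much more must be sent before connectivity can suffice. Identifiers carry information, so they must be counted too.

\begin{definition}
In a \textbf{$b$-bit algorithm}, a node broadcasts at each step its value and one of at most $2^b$ messages. The message includes an unforgeable \emph{label}, which is a fixed function of the identifier. A node receives the multiset of value--message pairs of its neighbors. Its behavior is an arbitrary deterministic function of its identifier, its initial value, the time, and everything it has received earlier.
\end{definition}

There is no limit on memory or computation, and the algorithm may depend on $N$, on the connectivity and on the dwell time. FTC-P is an $O(F\log N)$-bit algorithm whose labels are the identifiers.

\begin{theorem}
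\label{T:Lower}
Let $\kappa,\tau\geq1$ be integers. Suppose that a $b$-bit algorithm achieves resilient asymptotic consensus under the $1$-total malicious model on every undirected network with $\mathcal{V}\subseteq\{1,\dots,N\}$ that is always $\kappa$-connected and has dwell time $\tau$. Then
\[
b>\frac1{2\tau+1}\log_2\frac{\lfloor N/2\rfloor}{\kappa}.
\]
\end{theorem}
\begin{IEEEproof}
Suppose instead that $\lfloor N/2\rfloor\geq\kappa2^{b(2\tau+1)}$. Take disjoint sets $X$ and $Y$ of $\lfloor N/2\rfloor$ normal nodes, with initial values $0$ and $1$, respectively. There are at most $2^b$ labels. Hence there are sets $X_0\subseteq X$ and $Y_0\subseteq Y$, each of size at least $\kappa2^{2b\tau}$, on each of which the label is constant.

Divide time into periods of $\tau$ steps. In each period, the graph consists of cliques on $X$ and $Y$ together with a perfect matching between sets $B_X\subseteq X_0$ and $B_Y\subseteq Y_0$ of size $\kappa$. These sets will be chosen anew for each period. The graph is $\kappa$-connected. Call an initial part of the execution \emph{uniform} if, at each step, all nodes of the current $B_X$ send the same message, and so do all nodes of the current $B_Y$.

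We first claim that no value changes during a uniform part. Argue by induction on its length. Consider the network on $X\cup\{a\}$, where $a\in Y_0$ is malicious, $X$ is a clique, and $a$ is adjacent to the current $B_X$. This network is also $\kappa$-connected and has dwell time $\tau$. Let $a$ send the value $1$ and the common message of $B_Y$, which bears the correct label. Every node of $X$ then receives exactly what it receives in the original execution. All normal initial values are now $0$, so safety keeps the values in $X$ equal to $0$. The same argument keeps the values in $Y$ equal to $1$.

It remains to extend a uniform part by one more period. We construct sets $X_0\supseteq\dots\supseteq X_\tau$ and $Y_0\supseteq\dots\supseteq Y_\tau$, each at least $2^{-2b}$ times as large as its predecessor, with the following property.
\begin{quote}
$(*)_r$ Let $B_X\subseteq X_r$ and $B_Y\subseteq Y_r$ be any sets of size $\kappa$. In each of the first $r$ steps of the period, the nodes of $B_X$ send a common message, and the nodes of $X_r\setminus B_X$ send a common message. These two messages, and the message of each node of $X\setminus X_r$, do not depend on the choice of $B_X$, $B_Y$ or the matching. The same holds in $Y$.
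\end{quote}
Property $(*)_0$ is vacuous. Assume $(*)_r$. The execution is uniform through these $r$ steps, so the values are still $0$ and $1$. In each of these steps, the multiset of messages sent by $X$ does not depend on the choice. A node of $X$ receives this multiset without its own message, and it also receives the common message of $B_Y$ if it lies in $B_X$. Its history, and hence its message in step $r+1$, therefore depends only on its identifier and on whether it lies in $B_X$.

Each node of $X_r$ thus determines a pair of messages, one for each role. Let $X_{r+1}$ be a largest subset of $X_r$ on which this pair is constant, and define $Y_{r+1}$ likewise. There are at most $2^{2b}$ pairs, so these sets are large enough, and $(*)_{r+1}$ holds.

Finally, $|X_\tau|,|Y_\tau|\geq\kappa$, so we may choose $B_X\subseteq X_\tau$ and $B_Y\subseteq Y_\tau$. Repeating the construction gives an infinite uniform execution. In it the values remain $0$ and $1$, which contradicts agreement.
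\end{IEEEproof}

Combining Theorems~\ref{T:Main} and \ref{T:Lower} gives the following.

\begin{corollary}
Fix $F\geq1$, $\kappa\geq3F+1$ and $\tau\geq\tau_F$. Consider the undirected networks with identifiers in $\{1,\dots,N\}$ that are always $\kappa$-connected and have dwell time $\tau$. The least $b$ for which a $b$-bit algorithm achieves resilient asymptotic consensus on all of them, under the $F$-total malicious model, is $\Theta(\log N)$ as $N\to\infty$.
\end{corollary}

\section{\uppercase{Discussion}}
\label{S:Disc}
Under the $F$-total malicious model, nodes on undirected networks with sufficient dwell time do not need robustness, even when they cannot store a single long path. They do need logarithmic messages. With much shorter ones, two cliques joined by a moving matching defeat every deterministic algorithm, just as a fixed matching defeats ARC-P. For fixed $F$, enumerating adversary sets also takes polynomial time. The gain in Theorem~\ref{T:Main} is that the exponent does not depend on $F$.

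The $F$-local model of \cite{ZS,LZSK}, which bounds the adversaries only within each normal neighborhood, behaves differently. If a fixed graph is not $(F+1)$-robust, it has two disjoint nonempty sets in which every node has at most $F$ outside neighbors. The complement of either set is then an admissible set of adversaries. By safety, neither set can leave a common initial value, whatever the algorithm. In that model robustness cannot be avoided.

Our results have several limits. We have not shown that $3F+1$ is the best connectivity for low memory and polynomial time. It is within a factor of three of the best, since $F$ silent nodes that separate the network prevent consensus. In our analysis the adversaries may block $F$ units of flow and absorb $F$ more, and the sink must discount a further $F$. The polynomial bounds and their constants are large, and ARC-P is far simpler where it applies. We also do not treat directed links, switching at every step, or Byzantine nodes that can show different tables to different neighbors. Table~\ref{T:Related} places the result among the closest earlier work.

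\begin{table}[ht]
\centering
\caption{Resilience to $F$ adversaries without cryptography.}
\label{T:Related}
\begin{tabular}{|l|l|p{4.7cm}|p{4.7cm}|}
\hline
Work & Threat & Network & What a node uses\\ \hline
\cite{LZSK} & malicious & time-varying, directed, $(F+1,F+1)$-robust & values of its neighbors\\ \hline
\cite{KNV} & malicious & fixed, $(\lfloor3F/2\rfloor+1)$-connected, minimum degree at least $2F$ & the topology and path-labeled messages\\ \hline
\cite{MTD,BFT} & Byzantine & time-varying, $(2F+1)$-connected & sets of visited nodes, possibly exponentially many\\ \hline
This paper & malicious & time-varying, $(3F+1)$-connected, dwell time $\tau_F$ & a clock, $O(F\log N)$ bits and $O(F)$ rounded values\\ \hline
\end{tabular}
\end{table}

\end{document}
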